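# Fixed-Support Wasserstein Barycenters to High Accuracy in $\widetilde O(mn^2+n^{2.53})$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized primal-dual coordinate algorithm for the unregularized Wasserstein barycenter of $m$ distributions with $n$ atoms each, on a prescribed support of $n$ points. For arbitrary cost matrices with entries in $[0,1]$, it returns with high probability a barycenter and transport plans with additive error $\varepsilon$. It uses $\widetilde O(mn^2+n^{2.53})$ exact real arithmetic operations, and the dependence on $1/\varepsilon$ is polylogarithmic. When each distribution has its own cost matrix and $m\ge n^{0.53}$, this is nearly linear in the input size. In that range it improves by a factor of $n$ on the bound obtained by combining cutting-plane methods with fast transport solvers. The main step is to encode the dual iterates of each transport problem by coordinate updates with $\widetilde O(n)$ nonzero entries in total. A cutting-plane rule then processes these sparse updates without a dense matrix-vector product in every iteration. We use rectangular matrix multiplication and a recent nearly linear minimum-cost flow algorithm as subroutines.

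## 1 Introduction

The Wasserstein barycenter (Agueh and Carlier, 2011) averages probability distributions while respecting the geometry of the underlying space. It is used in clustering, image processing and distributed Bayesian inference. In computation one usually prescribes its support (Cuturi and Doucet, 2014). The problem then consists of $m$ optimal transport (OT) problems of size $n\times n$ that share one unknown marginal.

A single OT problem can now be solved to high accuracy in about the time needed to read it (Chen et al., 2022; Wice, 2026). These results do not directly cover barycenters, whose standard linear program is not a minimum-cost flow problem when $m,n\ge3$ (Lin et al., 2020). Iterative Bregman projections take $\widetilde O(mn^2/\varepsilon^2)$ operations (Kroshnin et al., 2019), an accelerated variant takes $\widetilde O(mn^{7/3}/\varepsilon^{4/3})$ (Lin et al., 2020), and area-convexity gives $\widetilde O(mn^2/\varepsilon)$ (Dvinskikh and Tiapkin, 2021).

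Methods with logarithmic dependence on $1/\varepsilon$ have a worse dependence on the dimensions. The interior-point method of Ge et al. (2019) spends $O(mn^3)$ operations per iteration. The general solver of Lee and Sidford (2015) takes $\widetilde O((mn)^{2.5})$ in total. A cutting-plane method over the shared marginal (Lee, Sidford and Wong, 2015; Jiang et al., 2020) solves all $m$ transport problems $\widetilde O(n)$ times. This costs $\widetilde O(mn^3)$, and its own linear algebra costs $\widetilde O(n^3)$. The recent method in arXiv:2612.37288 also has quadratic work per iteration.

Guo, Ho and Jordan (2020) proposed accelerated primal-dual coordinate descent for OT. They extended it to barycenters, with one agent per distribution updating one coordinate at a time, but gave no complexity bound for the extension. We show that coordinate updates can make the barycenter nearly as cheap as its $m$ separate transport problems. For this, each agent must build its coordinate directions during the run.

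**Our contributions.**

1. We prove a bound of $\widetilde O(mn^2+n^{2.53})$ real arithmetic operations for additive error $\varepsilon$, with high probability, for costs in $[0,1]$ (Theorem 3.8). It improves the high-accuracy bounds above whenever $m\ge n^{0.013}$. For separate cost matrices, $m\ge n^{0.53}$ and $\varepsilon\le1/(2mn)$, it is optimal up to logarithmic factors.
2. We give a local procedure through which an agent responds to $\widetilde O(n)$ adaptively chosen candidate barycenters. It uses $\widetilde O(n^2)$ operations in total and reports updates of total support $\widetilde O(n)$. Every sufficiently small reweighting of these updates yields a feasible dual solution after rescaling (Lemmas 3.2–3.4).
3. We give a cutting-plane rule that changes the weight of each cut only slightly and needs only $\widetilde O(n)$ rank-one matrix updates. On our sparse cuts, its cost is $\widetilde O(mn^2+n^{2.53})$ (Lemmas 3.5 and 3.6).

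Several ingredients have precedents. Our directions use ball growing (Awerbuch and Peleg, 1990), Lipschitz partitions of unity (Lee and Naor, 2005), and products across consecutive scales, as in oblivious routing (Rozhoň et al., 2022). Here the metric grows during the run. Wice (2026) uses a fixed family of cuts as coordinates within each phase of a single flow problem. Our bound on active constraints is in the spirit of Clarkson (1995). Dual recovery follows the idea of accuracy certificates (Nemirovski, Onn and Rothblum, 2010), and the determinant argument is familiar from online Newton methods (Hazan, Agarwal and Kale, 2007). The delayed matrix updates are due to Sankowski (2004).

**Organization.** Section 2 states the problem and reduces it to a constant-factor test. Section 3 presents the algorithm and its complexity. Section 4 discusses limitations and open questions. The longer proofs are in Appendix A.

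**Notation.** We write $\Delta^n$ for the probability simplex, $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for a standard basis vector. Throughout, $n\ge2$, $\varepsilon\in(0,1/2]$ and $\Lambda=\log(mn/\varepsilon)$. The notation $\widetilde O$ hides powers of $\Lambda$. "With high probability" means that the failure probability is at most any prescribed constant power of $\varepsilon/(mn)$. We charge unit cost for real arithmetic, comparisons, square roots, rounding of polynomially bounded numbers, and Gaussian and exponential samples.

## 2 Problem Setup

### 2.1 The Fixed-Support Barycenter Problem

For $r,q\in\Delta^n$ and a cost matrix $C$, let
$$W_C(r,q)=\min\{\langle C,\pi\rangle:\ \pi\ge0,\ \pi\mathbf 1=r,\ \pi^\top\mathbf 1=q\}.$$
The input consists of $r_1,\dots,r_m\in\Delta^n$, matrices $C_1,\dots,C_m\in[0,1]^{n\times n}$ and weights $w\in\Delta^m$. The problem is
$$F^*=\min_{q\in\Delta^n}F_C(q),\qquad F_C(q)=\sum_{k=1}^m w_kW_{C_k}(r_k,q).\tag{1}$$
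An *$\varepsilon$-solution* is a vector $q\in\Delta^n$ with plans $\pi_k\ge0$ that have marginals exactly $r_k$ and $q$ and satisfy $\sum_kw_k\langle C_k,\pi_k\rangle\le F^*+\varepsilon$.

We use two known algorithms.

* **Minimum-cost flow** (Wice, 2026, Theorem 2.1). Consider a feasible directed instance with $N$ vertices and arcs in total, and integer capacities, costs and demands of magnitude at most $U$. An optimal flow and optimal vertex prices can be found in expected time $N\log^{O(1)}(NU)$. Restarting gives the same bound with high probability, at the cost of a factor $O(\Lambda)$.
* **Rectangular matrix multiplication** (Le Gall and Urrutia, 2018). Let $\mathrm{MM}(n,P)$ be the cost of multiplying an $n\times P$ matrix by a $P\times n$ matrix. Then $\mathrm{MM}(n,\lceil n^{0.53}\rceil)=O(n^{2.06})$.

The first result is a recent preprint. Using Chen et al. (2022) instead multiplies our term $mn^2$ by $n^{o(1)}$.

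### 2.2 The Dual Problem

Let $\mathcal P$ be the set of $2n$ *points* consisting of the $n$ rows and the $n$ columns. A *potential* is a vector $z=(\alpha,-\beta)\in\mathbb R^{\mathcal P}$. For a row-column pair $e=(i,j)$, write $z_e=\alpha_i+\beta_j$. This is the difference of $z$ at the two endpoints. The potential is *feasible* for a cost matrix $c$ if $z_e\le c_e$ for all $e$. Define
$$g_k(z)=\langle\alpha,r_k\rangle\mathbf 1+\beta\in\mathbb R^n,\qquad G(z_1,\dots,z_m)=\sum_kw_kg_k(z_k).$$
The map $g_k$ is linear and vanishes on constant potentials. By duality, $W_c(r_k,q)$ is the maximum of $\langle g_k(z),q\rangle$ over feasible $z$. Feasible potentials therefore certify that $F^*\ge\min_jG_j$.

**Lemma 2.1.** *Let $c\in[0,1]^{n\times n}$, $q\in\Delta^n$, and $\delta\in(0,1)$ with $\log(1/\delta)=O(\Lambda)$. The following hold with high probability.*

*(a) Given a set $\mathcal E$ of pairs, $\widetilde O(n+|\mathcal E|)$ operations suffice to find $z\in[-1,1]^{\mathcal P}$ with $z_e\le c_e$ on $\mathcal E$ and $\langle g_k(z),q\rangle\ge W_c(r_k,q)-\delta$.*

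*(b) A plan with marginals $r_k,q$ and cost at most $W_c(r_k,q)+\delta$ can be found in $\widetilde O(n^2)$ operations.*

The proof is in Appendix A.1.

A *gap test* takes costs $c_1,\dots,c_m\in[0,1]^{n\times n}$ and $\tau\in[\varepsilon/12,1/6]$. It must return either $q\in\Delta^n$ with $F_c(q)\le\tau$, or feasible potentials with $\min_jG_j\ge\tau/16$.

**Lemma 2.2.** *With high probability, an $\varepsilon$-solution can be computed with $O(\Lambda)$ gap tests and $\widetilde O(mn^2)$ further operations.*

*Proof.* Maintain feasible potentials, initially zero. Also maintain a vector $q$ and a number $\bar F\ge F_C(q)$, initially $\bar F=1$.

In each iteration, set $\beta_{kj}\leftarrow\min_i(C_{k,ij}-\alpha_{ki})$ and then $\alpha_{ki}\leftarrow\min_j(C_{k,ij}-\beta_{kj})$. This preserves feasibility and does not decrease $G$. Afterwards the entries of each $\beta_k$ differ by at most $1$, and $0\le C_{k,ij}-\alpha_{ki}-\beta_{kj}\le2$.

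Put $\underline F=\min_jG_j$ and $f=G-\underline F\mathbf 1\in[0,1]^n$. Stop if $\bar F-\underline F\le\varepsilon/2$. Otherwise define
$$c_{k,ij}=(C_{k,ij}-\alpha_{ki}-\beta_{kj}+f_j)/3\in[0,1].$$
Then $F_C=\underline F+3F_c$ on $\Delta^n$. Run the test with $\tau=(\bar F-\underline F)/6$.

If it returns a vector, adopt that vector and set $\bar F=\underline F+3\tau$, which halves the gap. If it returns $(\alpha'_k,-\beta'_k)$, replace $\alpha_k$ by $\alpha_k+3\alpha'_k$ and $\beta_k$ by $\beta_k+3\beta'_k-f$. These potentials are feasible for $C_k$, and $\underline F$ rises by at least $1/32$ of the gap.

The loop thus ends after $O(\Lambda)$ iterations. Lemma 2.1(b) with $\delta=\varepsilon/2$ supplies the plans. ∎

## 3 A Sparse Primal-Dual Coordinate Algorithm

We implement the gap test with one *agent* for each distribution and a *coordinator* that proposes barycenters. They share an artificial time $t\in[0,1]$, which is simulated from one event to the next. Section 3.1 describes the agents, Section 3.2 the coordinator, and Section 3.3 the analysis. From now on $\delta=\tau/32$.

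### 3.1 Local Coordinate Updates

Fix an agent and omit its index. At time $t$ it holds a potential $z(t)\in[-1,1]^{\mathcal P}$. This potential is constant on successive intervals, called *pieces*, and may depend on all earlier random choices. Define
$$y(t)=\int_0^tz(s)\,ds,\qquad d_t(u,v)=\delta+\int_0^t|z_u(s)-z_v(s)|\,ds.$$
For a pair $e$, we write $d_t(e)$ for the value of $d_t$ at its endpoints. The next two lemmas hold for any such trajectory.

**Lemma 3.1.** *Let $\gamma\le1/10$ with $1/\gamma=\Lambda^{O(1)}$. Using $\widetilde O(n)$ operations per piece, one can maintain vectors $\Gamma_u\in\mathbb R^L$, with $L=\widetilde O(1)$, such that with high probability the estimates $D(u,v)=\delta+\|\Gamma_u-\Gamma_v\|_2^2$ satisfy*
$$|D(u,v)-d_t(u,v)|\le\gamma D(u,v)\tag{2}$$
*for all $u,v$ at the end of every piece.*

**Lemma 3.2.** *There is $K=\Lambda^{O(1)}$ with the following property. If $\gamma\le1/K$ and (2) holds, one can maintain online a growing family of nonzero vectors $\varphi\in[-1,1]^{\mathcal P}$, called directions, with coefficients $\zeta_\varphi(t)\in[-2,2]$. Coefficients are zero before their direction is created. With $V_\varphi(t)=\int_0^t|\zeta_\varphi|$:*

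*(a) The vector $z(t)-\sum_\varphi\zeta_\varphi(t)\varphi$ is constant over $\mathcal P$.*

*(b) Each point lies in the support of at most $K$ directions.*

*(c) For all $u,v$ and $t$, summing over the directions created so far,*
$$\sum_\varphi(\delta+V_\varphi(t))\,|\varphi_u-\varphi_v|\le K\,d_t(u,v).$$

*The construction introduces $\widetilde O(n)$ additional breakpoints between pieces. The coefficients are constant on each piece, and $T$ pieces cost $\widetilde O(n^2+nT)$ operations.*

The proofs are in Appendices A.2 and A.3. Property (b) makes updates sparse. Property (c) bounds the effect on each dual constraint of small relative errors in the coefficients.

For a sufficiently large constant $c_0$, set
$$B=c_0\Lambda,\quad\gamma=\frac1{BK},\quad\theta=\frac\gamma{4K},\quad\kappa=\frac\theta{2B},\quad\sigma=\frac{\theta^2}{32B^2}.\tag{3}$$

> **Algorithm 1: Agent with cost matrix $c$**
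>
> 1. For each pair $e$, draw an independent $E_e\sim\mathrm{Exp}(1)$ and set $\xi_e=\frac12+6\gamma E_e$. Start with an empty *active set* $\mathcal E$.
> 2. Whenever the coordinator sends $q$ or $\mathcal E$ changes, recompute $z$ by Lemma 2.1(a). Maintain $y$, $D$ and the directions.
> 3. Give each new direction the step size $\eta_\varphi=\sigma\delta$.
> 4. Each direction takes *steps* at random times, with intensity $|\zeta_\varphi(t)|/\eta_\varphi$. At a step of $\varphi$:
>    * Report the signed size $\mathrm{sign}(\zeta_\varphi)\eta_\varphi$, and multiply $\eta_\varphi$ by $1+\sigma$.
>    * Test every active pair and every pair with an endpoint in the support of $\varphi$. A tested pair is active afterwards exactly when
> $$2(c_et+\delta)-y_e(t)-\xi_eD(e)\le3\gamma D(e).\tag{4}$$

Write $Y_\varphi=\int_0^t\zeta_\varphi$. Let $\widehat Y_\varphi$ be the sum of the signed sizes reported for $\varphi$, and $\widehat V_\varphi$ the sum of their absolute values. By induction, $\eta_\varphi=\sigma(\delta+\widehat V_\varphi)$ at all times.

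### 3.2 Updating the Barycenter

To a direction $\varphi$ of agent $k$ we associate $a_\varphi=w_kg_k(\varphi)\in\mathbb R^n$. We add one *clock direction* $\varphi_0$, with coefficient identically $1$ and $a_{\varphi_0}=-\frac\tau2\mathbf 1$. It takes steps by the same rule, without testing pairs. Lemma 3.2(a) gives
$$\sum_\varphi\zeta_\varphi(t)a_\varphi=G(z_1(t),\dots,z_m(t))-\tfrac\tau2\mathbf 1.\tag{5}$$
A vector stored as a multiple of $\mathbf 1$ plus a vector with $s$ nonzero entries has *size* $s+1$. Thus $a_\varphi$ has size at most $1+|\mathrm{supp}\,\varphi|$, and $\|a_\varphi\|_\infty\le2$.

The coordinator stores a matrix $A$ with rows $a_1,\dots,a_N\in\mathbb R^n$. Row $s$ has a scale $h_s\in\{\kappa,1\}$, a multiplier $x_s$, a weight $\omega_s$ and a displacement $v_s$. The displacement is the change in $x_s$ since the weight was last doubled. Put
$$H=A^\top A,\qquad\|a\|_*^2=a^\top H^{-1}a,\qquad\Omega=\mathrm{diag}(\omega_s/h_s^2),\qquad p=H^{-1}A^\top\Omega v.$$
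There are two operations.

* $\mathrm{Add}(a,h)$ appends the row $a$ with scale $h$, multiplier $0$, displacement $0$ and weight $1$.
* $\mathrm{Commit}(a)$ requires $\|a\|_*\le\kappa$. It subtracts $AH^{-1}a$ from both $x$ and $v$, and then calls $\mathrm{Add}(a,\kappa)$. Finally it *resets* every row with $|v_s|\ge2h_s$, by setting $v_s=0$ and doubling $\omega_s$.

Since $A^\top AH^{-1}a=a$, both operations preserve
$$\sum_{s\text{ committed}}a_s+\sum_{s=1}^Nx_sa_s=0.\tag{6}$$
Call a direction *oversized* if $\eta_\varphi\|a_\varphi\|_*>\kappa/2$.

> **Algorithm 2: Gap test**
>
> 1. Call $\mathrm{Add}(\frac\delta B\mathbf e_j,1)$ for $j=1,\dots,n$, and initialize the agents.
> 2. Repeat the following *round* until $t=1$.
>    * While some $p_j\le0$, commit the *boundary row* $-\kappa\mathbf e_j/\|\mathbf e_j\|_*$.
>    * Send $q=p/\|p\|_1$ to the agents, and set $a=0$.
>    * Let time run. At each step of a direction $\varphi$, add its signed size times $a_\varphi$ to $a$. Pause as soon as $\|a\|_*\ge\kappa/2$, some direction is oversized, or $t=1$. If $\langle G(z_1,\dots,z_m),q\rangle<\tau/2$ at any moment, **return** $q$.
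>    * Call $\mathrm{Commit}(a)$. If an oversized direction $\varphi$ caused the pause, append a *reserve row* by $\mathrm{Add}(4\eta_\varphi a_\varphi/\kappa,1)$.
> 3. Expand the round sums and reserve rows in (6) into the vectors $a_\varphi$ from which they were formed. Let $\widetilde Y_\varphi$ be the resulting coefficient of $a_\varphi$.
> 4. For each agent, form $\widetilde z=\sum_\varphi\widetilde Y_\varphi\varphi$ over its directions. **Return** the potentials $\widetilde z/2$, with $\delta$ subtracted from every row entry.

A round may have length zero. Time never advances while a direction is oversized, so every committed round sum has $\|a\|_*\le\kappa$.

### 3.3 Complexity Analysis

The first lemma says that the reported steps track the coefficients.

**Lemma 3.3.** *With high probability, every direction, including the clock, takes $\widetilde O(1)$ steps and satisfies at all times*
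$$|\widehat Y_\varphi-Y_\varphi|\le\theta(\delta+V_\varphi),\qquad\delta+\widehat V_\varphi\le2(\delta+V_\varphi).$$
*Moreover, $V_\varphi(t)-V_\varphi(t_0)\le\theta(\delta+V_\varphi(t))$ whenever $\varphi$ takes no step in $(t_0,t)$.*

The potentials $z(t)$ may violate inactive constraints. The next lemma shows that their accumulated updates nevertheless give a feasible dual solution.

**Lemma 3.4.** *With high probability, every agent has $|\mathcal E|=\widetilde O(n)$ at all times. If the run reaches $t=1$, then for every choice of numbers with*
$$|\widetilde Y_\varphi-\widehat Y_\varphi|\le\theta(\delta+\widehat V_\varphi),\tag{7}$$
*the agent's potential $\widetilde z=\sum_\varphi\widetilde Y_\varphi\varphi$ satisfies $\widetilde z_e\le2(c_e+\delta)$ for all pairs $e$.*

The proofs are in Appendices A.4 and A.5. To obtain (7) for the coordinator's coefficients, we must keep the multipliers small. Let $\ell_s=\|a_s\|_*^2$ and
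$$\Phi=\sum_{s=1}^N\omega_s\Big(1+\frac{v_s^2+2\ell_s}{2h_s^2}\Big).$$
After line 1 of Algorithm 2, $\Phi=2n$.

**Lemma 3.5.** *$\mathrm{Add}(a,1)$ increases $\Phi$ by at most $2$. $\mathrm{Commit}(a)$ increases it by at most $2-\langle p,a\rangle$, with $p$ evaluated before the call. After every operation, $\omega_s\le\Phi$ and $|x_s|\le3h_s(1+\log_2\Phi)$.*

*Proof.* A row with $\|a\|_*^2=\lambda$ before insertion has $\ell_s=\lambda/(1+\lambda)$ after it. Later insertions only decrease $\ell_s$. Hence $\ell_s\le h_s^2$ always, and a new row contributes at most $2$. This proves the first claim.

For $\mathrm{Commit}(a)$, let $u=AH^{-1}a$. By the Sherman–Morrison formula, $\ell_s$ decreases by $u_s^2/(1+\|a\|_*^2)\ge u_s^2/2$. So $v_s^2+2\ell_s$ increases by at most $-2v_su_s$. The old rows therefore add at most $-v^\top\Omega u=-\langle p,a\rangle$ to $\Phi$.

A row about to be reset contributes at least $\omega_s(3+\ell_s/h_s^2)$. After the reset it contributes $\omega_s(2+2\ell_s/h_s^2)$ in terms of the old weight, which is no larger.

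Finally, $|u_s|\le\sqrt{\ell_s}\,\|a\|_*\le h_s$, so $|v_s|\le3h_s$ at every reset. Row $s$ has been reset $\log_2\omega_s\le\log_2\Phi$ times, which gives the bound on $x_s$. ∎

Because the weights change only at resets, $p$ can be maintained with few matrix updates.

**Lemma 3.6.** *Suppose the coordinator creates $N=\widetilde O(n)$ rows of total size $Z$, and resets each row $\widetilde O(1)$ times. For any integer $1\le P\le n$, its operations and the maintenance of $p$ cost*
$$\widetilde O\Big(nZ+n^2P+\frac nP\,\mathrm{MM}(n,P)\Big).$$
*Between operations, $\|a\|_*$ can be evaluated in $O(ns)$ operations for a vector of size $s$. The same bound holds for updating the norm of a running sum when a vector of size $s$ is added.*

The proof is in Appendix A.6. Together these lemmas give the guarantee for the gap test, proved in Appendix A.7.

**Theorem 3.7.** *With high probability, Algorithm 2 returns a correct answer to the gap test after $\widetilde O(n)$ rounds. Each agent uses $\widetilde O(n^2)$ operations. For any integer $1\le P\le n$, the coordinator can be implemented with $\widetilde O(mn^2+n^2P+\frac nP\mathrm{MM}(n,P))$ operations.*

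**Theorem 3.8.** *Let $C_k\in[0,1]^{n\times n}$ and $r_k\in\Delta^n$ for $k=1,\dots,m$, and let $w\in\Delta^m$ and $\varepsilon\in(0,1/2]$. A randomized algorithm returns, with high probability, an $\varepsilon$-solution of (1) in*
$$\widetilde O\big(mn^2+n^{2.53}\big)$$
*real arithmetic operations.*

*Proof.* Combine Lemma 2.2 with Theorem 3.7 for $P=\lceil n^{0.53}\rceil$. Both $n^2P$ and $\frac nP\mathrm{MM}(n,P)=O(n^{0.47+2.06})$ are $O(n^{2.53})$. ∎

**Remark 3.9.** For separate cost matrices and $\varepsilon\le1/(2mn)$, the term $mn^2$ is necessary. Take uniform $w$ and $r_k$, and let all costs be $1$ except for one zero at a uniformly random position. Then $F^*=1-1/(mn)$, so an $\varepsilon$-solution puts mass at least $1/(2n)$ on that position. At most $2mn$ entries of the plans can be this large. An algorithm reading $T$ costs therefore succeeds with probability at most $(T+2mn)/(mn^2)$.

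## 4 Discussion

Once $m\ge n^{0.53}$, a high-accuracy barycenter costs no more, up to logarithmic factors, than reading $m$ cost matrices. Sparse coordinate updates account for both savings over ordinary cutting planes. They determine which rows and columns an agent must reread, and they make the coordinator's matrix updates cheap.

The result is theoretical, and we report no experiments. The logarithmic factors are large, and we have not analyzed finite-precision arithmetic. The method needs a coordinator, so it does not address the time-varying networks raised by Guo, Ho and Jordan (2020). It applies when all distributions share one cost matrix, but the input is then smaller and we do not claim optimality. For constant $m$, the bound of Lee and Sidford (2015) remains slightly better. It would be interesting to reduce the term $n^{2.53}$ to the cost of one $n\times n$ matrix multiplication.

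## Appendix A: Proofs

Whenever a proof uses an earlier high-probability statement, we regard the run as stopped at the first moment that statement fails.

### A.1 Proof of Lemma 2.1

Apply the two minimizations in the proof of Lemma 2.2 to an optimal dual solution, and shift it so that $\min_j\beta_j=0$. This gives an optimal potential in $[-1,1]^{\mathcal P}$.

Take a mesh $\nu=\Theta(\delta/n)$ with $1/\nu$ an integer. Round the costs on $\mathcal E$ down to multiples of $\nu$. Round $r_k$ and $q$ to probability vectors on this grid, changing each entry by at most $\nu$. Rounding the optimal $\alpha,\beta$ down gives a point of the box that satisfies the rounded constraints. It therefore suffices to maximize the rounded objective over the box and the rounded constraints on $\mathcal E$. The loss is $O(n\nu)\le\delta$.

This is the dual of an uncapacitated minimum-cost flow problem. Its arcs are $\mathcal E$, together with arcs of cost $1$ in both directions between each point and a root whose price is fixed at zero. Some optimal flow puts at most $1$ on every arc, so we may impose capacity $2$. That flow saturates no arc. By complementary slackness, all optimal prices then satisfy the uncapacitated dual constraints. Scaling by $1/\nu$ and calling the flow algorithm proves (a).

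For (b), solve the full transport problem with rounded data. Algorithm 2 of Altschuler, Weed and Rigollet (2017) restores the exact marginals in $O(n^2)$ operations. It changes the plan in $\ell_1$ by at most twice the total marginal error, which is $O(n\nu)$. ∎

### A.2 Proof of Lemma 3.1

We use a Johnson–Lindenstrauss sketch with fresh randomness for each piece. Start from $\Gamma_u=0$. After a piece of length $\lambda$ ends, take a new $L$-dimensional standard Brownian motion $\mathcal B$ and add $\sqrt{\lambda/L}\,\mathcal B(1+z_u)$ to each $\Gamma_u$. This requires sorting $z$ and drawing $2nL$ Gaussians.

Fix $u,v$. Conditionally on the past, including $z$ and $\lambda$, the increment of $\Gamma_u-\Gamma_v$ is a centered Gaussian with covariance $\lambda|z_u-z_v|I/L$. Concatenating the Brownian increments shows that, at the ends of pieces,
$$\Gamma_u-\Gamma_v=\mathcal W(d_t(u,v)-\delta)/\sqrt L$$
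for a single standard Brownian motion $\mathcal W$.

The process $\|\mathcal W(s)\|^2/L-s$ is a martingale. Doob's inequality and the chi-square moment generating function give
$$\mathbb P\Big(\sup_{s\le s_0}\big|\|\mathcal W(s)\|^2/L-s\big|>\gamma s_0/4\Big)\le2e^{-c'\gamma^2L}$$
for an absolute constant $c'>0$. Take $L$ to be a large multiple of $\Lambda/\gamma^2$. Apply a union bound over all $u,v$ and the $O(\Lambda)$ values $s_0=2^i\delta\le4$. This gives $|D-d_t|\le\gamma d_t/2$, which implies (2). ∎

### A.3 Proof of Lemma 3.2

Put
$$Q=\big\lceil(2+\log_2(4n))\log_{4/3}(2n)\big\rceil,\qquad I=\lceil3Q\log(4n)\rceil.$$
We will take $K\ge3(I+1)$. The scales are $R_j=2^j\delta$ for $0\le j\le J$, where $J=O(\Lambda)$ is least with $R_J\ge2$. Write $R'_j=(3I+4)R_j$.

**Clusters at one scale.** Fix $j$ and omit it. We maintain possibly overlapping clusters $S\subseteq\mathcal P$ with functions $\psi_S:\mathcal P\to[0,1]$. Each $\psi_S$ vanishes outside $S$, and $\sum_S\psi_S=1$. Initially there is one cluster $\mathcal P$, and every point has a counter $\mu_u=1$.

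A cluster only shrinks after its creation. Let $S^0$ be its initial set of points, and let $\mathrm{med}_S(t)$ be a median of $z(t)$ over $S^0$. For $u\in S$, track the integral of $|z_u-\mathrm{med}_S|$ since $S$ was created. When this integral reaches $5R'$, end the current piece and *split* $S$ as follows. Simultaneous splits are handled one at a time.

Let $U_i=\{v\in S:D(u,v)\le3iR\}$. Choose $1\le i\le I$ with
$$\mu(U_{i+1})\le\Big(1+\frac1{2Q}\Big)\mu(U_i).\tag{8}$$
Define $b(v)$ by clipping $3i+2-d_t(u,v)/R$ to $[0,1]$. By (2) and $\gamma\le1/(3I+3)$, we have $b=1$ on $U_i$ and $b=0$ on $S\setminus U_{i+1}$.

Create the cluster $U_{i+1}$ with function $b\psi_S$. Replace $S$ by $S\setminus U_i$ and $\psi_S$ by $(1-b)\psi_S$. Double $\mu_v$ for $v\in U_{i+1}\setminus U_i$. We say that the split *touches* the points of $U_{i+1}$. The functions change only at these points, and $u$ leaves $S$.

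**Each point is touched at most $Q$ times.** First, $|U_{i+1}|\le\frac34|S^0|$. Suppose otherwise. At every time, at least half of the points $v\in S^0$ satisfy $|z_v-z_u|\ge|\mathrm{med}_S-z_u|$. At least $|S^0|/4$ of these lie in $U_{i+1}$, so
$$|\mathrm{med}_S-z_u|\le\frac4{|S^0|}\sum_{v\in U_{i+1}}|z_v-z_u|.$$
Every $v\in U_{i+1}$ has $d_t(u,v)\le R'$. Integrating gives $5R'\le4R'$, a contradiction. Hence a cluster is at most $\log_{4/3}(2n)$ generations below the initial one.

Next we show by induction that $\mu(\mathcal P)\le4n$. If this holds before a split, then (8) has a solution, because $\mu(U_1)\ge1$ and $(1+\frac1{2Q})^I>4n$. After the split, every counter is at most $8n$.

Give a point one token for each cluster containing it. A split that touches the point either moves a token to the new cluster, or creates a token there and doubles the counter. The point thus has at most $2+\log_2(4n)$ tokens. Each token accounts for at most $\log_{4/3}(2n)$ touches, so the point has been touched at most $Q$ times.

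By (8), a split increases $\mu(\mathcal P)$ by at most $\mu(U_i)/(2Q)$. Counters never decrease, so summing over all splits gives $\mu(\mathcal P)\le2n+\frac12\mu(\mathcal P)$. This closes the induction.

**The functions are Lipschitz.** The triangle inequality gives $|b(v)-b(v')|\le d_t(v,v')/R$ for any points $v,v'$. A split increases $\sum_S|\psi_S(v)-\psi_S(v')|$ by at most $2|b(v)-b(v')|$. It leaves this sum unchanged unless it touches $v$ or $v'$. Since $d_t$ is nondecreasing in $t$,
$$\sum_S|\psi_S(v)-\psi_S(v')|\le4Q\,d_t(v,v')/R.\tag{9}$$

**The directions.** Let $z^{(j)}=\sum_S\mathrm{med}_S\,\psi_S$, summed over the clusters at scale $j$. No split occurs at scale $J$, so $z^{(J)}$ is constant. The functions at each scale sum to one, and therefore
$$z-z^{(J)}=(z-z^{(0)})+\sum_{j<J}\ \sum_{S,S'}(\mathrm{med}_S-\mathrm{med}_{S'})\,\psi_S\psi_{S'},\tag{10}$$
where $S$ ranges over scale $j$ and $S'$ over scale $j+1$.

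For the first term, use the $2n$ standard basis vectors as directions, with coefficients $z_u-z^{(0)}_u$.

For the second term, each time a product $\psi_S\psi_{S'}$ changes, record the change as a new direction with label $(S,S')$. Its first nonzero value counts as a change from zero. A direction is never modified afterwards, and the directions with a given label sum to the current product. Give each of them the coefficient $\mathrm{med}_S-\mathrm{med}_{S'}$ while $S\cap S'\ne\emptyset$. Once the intersection is empty the product vanishes, and we set these coefficients to zero. Now (10) gives (a).

A point belongs to at most $Q+1$ clusters per scale over the whole run. A split touching it changes $O(Q)$ products there. It therefore lies in the support of $O(JQ^2)$ directions, which gives (b).

For (c), consider a direction with label $(S,S')$ at scales $j,j+1$. Clusters only shrink, so some point belongs to both throughout the period in which the coefficient can be nonzero. The splitting rule then gives $V_\varphi\le5R'_j+5R'_{j+1}=O(IR_j)$. The direction is a difference of two products, so (9) gives $|\varphi_v-\varphi_{v'}|=O(Q\,d_t(v,v')/R_j)$. Hence
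$$V_\varphi|\varphi_v-\varphi_{v'}|=O(IQ)\,d_t(v,v').$$
A standard basis direction has $V_\varphi\le5(Q+1)R'_0=O(IQ\delta)$. Only $O(JQ^2)$ directions are nonzero at $v$ or $v'$, and $d_t\ge\delta$. Thus (c) holds with $K=O(JIQ^3)$.

**Cost.** The sets $S^0$ have total size $\widetilde O(n)$. The medians, the coefficients and the time of the next split can therefore be computed in $\widetilde O(n)$ operations per piece. There are $\widetilde O(n)$ splits, and choosing $i$ costs $\widetilde O(n)$ for each. Exact values of $d_t(u,v)$ are needed only for touched points $v$. There are $\widetilde O(n)$ such evaluations, and each costs $O(T)$ from the stored trajectory. ∎

### A.4 Proof of Lemma 3.3

We use Freedman's inequality in continuous time (see van de Geer, 1995). If a martingale $M$ starts at zero, has jumps of magnitude at most $b$, and has predictable variation at most $v$, then
$$\mathbb P(\sup|M|\ge x)\le2\exp\big(-x^2/(2v+2bx)\big).$$

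Fix a direction and an integer $i\ge1$, and put $\lambda_i=\delta(1+\sigma)^{i-1}$. Between steps $i-1$ and $i$, we have $\delta+\widehat V=\lambda_i$ and $\eta=\sigma\lambda_i$.

By the choice of intensity, $\widehat Y-Y$ and $\widehat V-V$ are martingales. Stop them at step $i$, or earlier if $V$ reaches $2\lambda_i$. Their jumps are at most $\sigma\lambda_i$. Their predictable variation is $\int\eta|\zeta|\le2\sigma\lambda_i^2$. So both remain within $\theta\lambda_i/4$ of zero, except with probability at most $4\exp(-\theta^2/(72\sigma))$.

On this event, $V$ cannot reach $2\lambda_i$ before step $i$, since $\widehat V\le\lambda_i$ until then. Throughout the period between steps $i-1$ and $i$, we thus have
$$|\widehat Y-Y|\le\theta\lambda_i/4,\qquad|\delta+V-\lambda_i|\le\theta\lambda_i/4.$$
In particular $\lambda_i\le2(\delta+V)$, and $V$ varies by at most $\theta\lambda_i/2$ in this period. These facts give the three inequalities.

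Since $V\le2$, no period with $\lambda_i>6$ can begin. This bounds the number of steps by $O(\Lambda/\sigma)$. A union bound over these indices and the $\widetilde O(mn)$ directions, numbered in order of creation, completes the proof. ∎

### A.5 Proof of Lemma 3.4

With high probability, all $\xi_e$ lie in $[1/2,1]$. Assume this and the conclusions of Lemmas 3.1–3.3.

**An invariant.** We claim that for all pairs and times,
$$s_e(t):=2(c_et+\delta)-y_e(t)-\xi_ed_t(e)\ge0.\tag{11}$$
While $e$ is active, $z_e\le c_e$. Since $c_e\ge0$, the derivative $2c_e-z_e-\xi_e|z_e|$ of $s_e$ is nonnegative.

Suppose instead that $e$ failed (4) at its last test, at time $t_0$, with estimate $D_0$. Time zero counts as such a test, because $2\delta-\xi_e\delta>3\gamma\delta$. By (2), $s_e(t_0)>2\gamma D_0$.

Until the next test of $e$, no direction with $\varphi_e\ne0$ takes a step. Lemmas 3.2 and 3.3 give
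$$d_t(e)-d_{t_0}(e)\le\sum_\varphi\big(V_\varphi(t)-V_\varphi(t_0)\big)|\varphi_e|\le\theta Kd_t(e)=\tfrac\gamma4d_t(e).$$
Together with (2), this implies $d_t(e)-d_{t_0}(e)\le\gamma D_0$. The quantity $s_e$ decreases by at most twice this amount, so it stays nonnegative. By continuity of $s_e$, (11) follows.

**Feasibility.** Condition (7) and Lemma 3.3 give $|\widetilde Y_\varphi-Y_\varphi|\le3\theta(\delta+V_\varphi)$. Also $y_e(1)=\sum_\varphi Y_\varphi\varphi_e$. By Lemma 3.2(c) and (11),
$$\widetilde z_e\le y_e(1)+3\theta Kd_1(e)\le y_e(1)+\xi_ed_1(e)\le2(c_e+\delta).$$

**Size of the active set.** Just after a step, put
$$\Theta_e=\frac{2(c_et+\delta)-y_e(t)}{D(e)}.$$
By (11) and (2), every pair has $\xi_e\le\Theta_e+\gamma$. Every active pair has just passed (4), so it has $\xi_e\ge\Theta_e-3\gamma$.

For fixed costs, $\Theta$ is a function of $(t,y,\Gamma)$. Translate the vectors $\Gamma_u$ so that one of them is zero. This description then has $\widetilde O(n)$ coordinates, each of magnitude at most $2$. Since $D\ge\delta$, the function is $O(L/\delta^2)$-Lipschitz in the maximum norm. Rounding the description gives a set $\mathcal N$ of $\exp(\widetilde O(n))$ vectors such that every possible $\Theta$ is within $\gamma$ of a member of $\mathcal N$. This set does not depend on $\xi$.

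Fix $\Theta'\in\mathcal N$ and let $\mathcal S=\{e:\xi_e\ge\Theta'_e-4\gamma\}$. Condition on $\mathcal S$. By the memoryless property, each $e\in\mathcal S$ independently satisfies $\xi_e>\Theta'_e+2\gamma$ with probability at least $\exp(-1)>1/3$. Hence
$$\mathbb P\big(|\mathcal S|\ge s\ \text{ and }\ \xi_e\le\Theta'_e+2\gamma\text{ for all }e\big)\le(2/3)^s.$$
Take a union bound over $\mathcal N$, with $s=O(\log|\mathcal N|+\Lambda)=\widetilde O(n)$.

For a member $\Theta'$ within $\gamma$ of the actual $\Theta$, the second condition in this event holds and $\mathcal E\subseteq\mathcal S$. Thus $|\mathcal E|<s$. The union bound covers all descriptions at once, so the trajectory is allowed to depend on $\xi$. ∎

### A.6 Proof of Lemma 3.6

Let $M=A^\top\Omega A$. We maintain
$$\begin{pmatrix}H&-M\\0&H\end{pmatrix}^{-1}=\begin{pmatrix}H^{-1}&H^{-1}MH^{-1}\\0&H^{-1}\end{pmatrix}.$$
Appending a row causes three rank-one updates of the block matrix, and a reset causes one. The two vectors in each update are multiples of the row concerned, padded with zeros. Every intermediate matrix is block triangular with positive definite diagonal blocks, and so is invertible.

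Store the inverse as an explicit matrix plus at most $P$ outer products. For both parts, also store their left and right products with $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Multiplying the inverse on either side by a padded vector of size $s$ then costs $O(ns+nP)$. By the Sherman–Morrison formula, a rank-one update needs two such products and appends one outer product. When $P$ outer products have accumulated, add them to the explicit matrix in $O(\mathrm{MM}(n,P))$ operations.

The vector $p$ is updated as follows, always using the matrices just before the change:

* subtracting $AH^{-1}a$ from $v$ subtracts $H^{-1}MH^{-1}a$ from $p$;
* appending $a$ subtracts $\dfrac{\langle a,p\rangle}{1+\|a\|_*^2}H^{-1}a$;
* resetting row $s$ subtracts $\Omega_{ss}v_sH^{-1}a_s$.

Each row takes part in $\widetilde O(1)$ updates and products. These cost $\widetilde O(nZ+NnP+\frac NP\mathrm{MM}(n,P))$ in total. Each commit also multiplies $H^{-1}a$ by $A$ and scans for resets, at cost $O(Z+n)$. Since $N=\widetilde O(n)$, the first claim follows.

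For the norm of a vector or running sum $a$, keep its product with the explicit matrix and its inner products with the at most $2P$ stored factors. Adding a vector of size $s$ updates these in $O(ns)$ operations. The value $a^\top H^{-1}a$ then costs $O(n)$. ∎

### A.7 Proof of Theorem 3.7

**The multipliers stay small.** For the analysis, stop the run if the number of rows reaches $\bar N=\lfloor2^{B/8}\rfloor$. If the run ends in the middle of a round, treat the pending sum as committed.

While time runs within a round, $p$ is fixed. By (5), the drift of $\langle p,a\rangle$ is
$$\|p\|_1\big(\langle G(z_1,\dots,z_m),q\rangle-\tau/2\big)\ge0.$$
Given the start of the round, this process is bounded because $\|a\|_*\le\kappa$. By optional stopping, the committed sum has $\langle p,a\rangle\ge0$ in conditional expectation. Boundary rows satisfy $\langle p,a\rangle\ge0$ outright.

By Lemma 3.5, $\Phi+2(\bar N-N)$ is therefore a nonnegative supermartingale, indexed by the coordinator's operations. Its initial value is $2\bar N$. The maximal inequality shows that $\Phi\le2^{B/4}$ throughout, except with probability at most $2^{1-B/8}$. On this event each row is reset at most $B/4$ times, and
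$$|x_s|\le Bh_s\quad\text{for all }s.\tag{12}$$
In particular, committed rows have $|x_s|\le B\kappa=\theta/2$.

**The number of rows.** Suppose a reserve row is added for $\varphi$ at step size $\eta$. Afterwards that row has $\|\cdot\|_*\le1$, so $\varphi$ is not oversized again until its step size exceeds $2\eta$. The coefficients $4\eta/\kappa$ of all its reserve rows thus sum to at most
$$8\eta_\varphi/\kappa=(8\sigma/\kappa)(\delta+\widehat V_\varphi).\tag{13}$$

By Lemmas 3.2 and 3.3, there are $\widetilde O(mn)$ directions, each with $\widehat V_\varphi=O(1)$. The rows other than boundary rows therefore have total $\ell_1$ norm $\widetilde O(mn^2)$. Boundary rows are nonpositive and have coefficients at least $1/2$ in (6). Equations (6) and (12) bound their total $\ell_1$ norm by $\widetilde O(mn^2)$ as well.

Consequently $\log\det H=O(nB)$. Initially $\log\det H=2n\log(\delta/B)\ge-O(nB)$.

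Appending $a$ multiplies $\det H$ by $1+\|a\|_*^2$. A boundary row has norm $\kappa$. Every round except the last either commits a sum of norm at least $\kappa/2$ or adds a reserve row. A reserve row has squared norm above $4$ before the preceding commit, and above $2$ after it.

So at least $(N-n-1)/2$ rows multiply the determinant by at least $1+\kappa^2/4$. This gives
$$N=O(nB/\kappa^2)=\widetilde O(n).$$
For large $c_0$ this is less than $\bar N$, and the artificial stopping rule is never used. The number of rounds is at most $N$.

**Correctness.** If the algorithm returns $q$, Lemma 2.1(a) gives
$$F_c(q)\le\langle G,q\rangle+\delta<\tau/2+\delta\le\tau.$$

Otherwise the run reaches $t=1$. In $\widetilde Y_\varphi$, each reported step is multiplied by $1+x_s$, where $s$ is the row of its round. Each reserve coefficient is multiplied by the $x_s$ of its row. By (12), (13) and (3),
$$|\widetilde Y_\varphi-\widehat Y_\varphi|\le B\kappa\widehat V_\varphi+\frac{8B\sigma}\kappa(\delta+\widehat V_\varphi)\le\theta(\delta+\widehat V_\varphi).$$
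This is (7), so Lemma 3.4 shows that the returned potentials are feasible.

In (6), the boundary rows contribute a nonpositive vector. The initial rows contribute a vector with entries of magnitude at most $\delta$. Therefore, entrywise,
$$G(\widetilde z_1,\dots,\widetilde z_m)-\tfrac\tau2\widetilde Y_{\varphi_0}\mathbf 1=\sum_\varphi\widetilde Y_\varphi a_\varphi\ge-\delta\mathbf 1.$$
The clock has $Y_{\varphi_0}=V_{\varphi_0}=1$, so $\widetilde Y_{\varphi_0}\ge1-3\theta(1+\delta)\ge1/2$. For the returned potentials, it follows that
$$\min_jG_j\ge\frac\tau8-\frac\delta2-\delta\ge\frac\tau{16}.$$

**Cost.** An agent has $\widetilde O(n)$ pieces, since pieces end only at its own steps and splits or at the ends of rounds. Each piece needs $\widetilde O(n)$ operations to solve the sparse flow problem, update the data structures, retest the active set and sample the next step. Each point is in the support of $\widetilde O(1)$ steps, so each row and column is scanned $\widetilde O(1)$ times. A pair test costs $\widetilde O(1)$. The agent's total is therefore $\widetilde O(n^2)$.

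The vectors $a_\varphi$, counted once at creation and once per step, have total size $\widetilde O(mn)$. Hence the coordinator's rows have total size $Z=\widetilde O(mn)$.

Since $H$ only increases, a direction can become oversized only when it is created or takes a step. Keep such directions in a queue, and check each once before time advances. By Lemma 3.6, these checks and the norms of the running sums cost $\widetilde O(mn^2)$.

A priority queue orders the $\widetilde O(mn)$ events. The value $\langle G,q\rangle$ is maintained from one scalar per agent and piece. Lemma 3.6 bounds the remaining work. ∎
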